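\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\thalf}{\tfrac12}
\newcommand{\Hhat}{\widehat H}
\newcommand{\xhat}{\hat x}
\newcommand{\dbar}{\bar d}
\DeclareMathOperator{\vol}{vol}

\title{Exact Complexity Exponents for the Traditional Trust-Region Method\\
under Finite Smoothness and Bounded Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
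\maketitle

\begin{abstract}
The worst-case complexity exponent is determined for the trust region Newton method, with exact subproblem solutions and a traditional radius update, on nonconvex functions of $n$ variables with a bounded level set. Suppose that the $q$th derivative is Lipschitz continuous and that the Hessian has nullity at most $d$ at stationary points, where $1\le d<n$. Reaching a point with gradient norm at most $\eps$ and leftmost Hessian eigenvalue at least $-\sqrt\eps$ then takes $\eps^{-\alpha}$ iterations in the worst case, where $\alpha=\min\{2,\frac12+\frac{3(d-1)}{2q}\}$ for $q\ge3$ and $\alpha=\min\{2,\frac{2d}{3}\}$ for $q=2$. The upper and lower bounds match up to an arbitrarily small power of $\eps$, and their constants depend on $n$. For $n\ge4$, the result holds with $d=n-1$ and no assumption on the nullity. A fixed radius is shown to give a strictly smaller exponent for every finite $q$ when $2\le d<n$, and also without the nullity assumption when $n\ge5$.
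\end{abstract}

\section{Introduction}

We study the trust region Newton method, in its textbook form, for the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x),
\end{equation}
where $f$ is smooth and may be nonconvex. Our question is how many iterations the method needs when the initial level set is bounded.

\subsection{Contributions}

Curtis, Lubberts, and Robinson \cite{CLR} tie the radius to the gradient norm or to the leftmost eigenvalue of the Hessian, and obtain an $\Ocal(\max\{\eps_g^{-2},\eps_H^{-3}\})$ bound for approximate second-order stationarity. They compare this with a fixed radius strategy of Ye, which needs $\Ocal(\eps^{-3/2})$ iterations, and they leave open where the traditional update stands.

For the traditional update, the time to reach gradient norm $\eps$ is $\Ocal(\eps^{-2})$ \cite{GST08}, and it is $o(\eps^{-2})$ for each fixed function \cite{GST24}. Second-order bounds appear in \cite{CGT12}. The exponent 2 cannot be lowered in general \cite{CGT10}; see also the Newton chains in \cite{JMJT}. In those examples, however, the iterates leave every bounded set as $\eps\to0$. Smaller exponents are known under convexity \cite{Sir} and for modified algorithms \cite{CRS,HH,NP}.

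We find the exact exponent of the unmodified method on bounded level sets. It depends on the order of smoothness $q$ and on a bound $d\in\{1,\dots,n\}$ for the nullity of the Hessian at stationary points. The choice $d=n$ is no restriction. With $\dbar:=\min\{d,n-1\}$, define
\begin{equation}\label{alpha}
\alpha:=
\begin{cases}
\min\big\{2,\ \tfrac{2\dbar}{3}\big\} & \text{if } q=2,\\[3pt]
\min\big\{2,\ \tfrac12+\tfrac{3(\dbar-1)}{2q}\big\} & \text{if } q\ge3.
\end{cases}
\end{equation}
Suppose that subproblems are solved exactly and that $d<n$ or $n\ge4$. In Section~\ref{sec.upper}, we prove that $\Ocal(\eps^{-\alpha-\tau})$ iterations suffice for approximate second-order stationarity, for every $\tau>0$. In Section~\ref{sec.lower}, we prove that $\Omega(\eps^{-\alpha+\tau})$ iterations can be needed even for first-order stationarity. Thus, for $n\ge4$ and with no assumption on the nullity, the classical exponent 2 is correct exactly when $n\ge q+2$. In five variables, for example, the exponent is $2$ for $q\le3$, $13/8$ for $q=4$, and $1$ for $q=9$.

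In Section~\ref{sec.compare}, we return to the strategies of \cite{CLR}. The fixed radius has exponent at most $\min\{\frac32,\frac12+\frac{d-1}{q}\}$. When $2\le d<n$ or $d=n\ge5$, no finite amount of smoothness lets the traditional update match it. On the other hand, the traditional update has a smaller exponent than the gradient-based radius whenever $\alpha<1$.

The upper bound builds on the method of Yomdin's quantitative Sard theorem \cite{Yom,YC}, in which $f$ is replaced by Taylor polynomials on small cubes. That method directly counts the iterations that reduce $f$ by at least a multiple of $\eps^{3/2}$. The exponent \eqref{alpha} is set by the other iterations. To count them when $q\ge3$, we bound the values of $f$ at points where the Newton system has a short approximate solution, and we offset the loss in that bound against the size of one further Hessian eigenvalue. The lower bound places a recursive construction in the spirit of Whitney \cite{Whi} inside a Rosenbrock valley \cite{Ros}. The device of keeping the gradient large through a single stiff variable comes from \cite{CGT10}.

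\subsection{Notation and Assumptions about the Objective Function}

Let $g:=\nabla f$ and $H:=\nabla^2f$. A subscript $k$ indicates evaluation at the iterate $x_k$, and $\lambda_k$ is the leftmost eigenvalue of $H_k$. Norms are Euclidean or induced, and $\sigma_1(\cdot)\ge\dots\ge\sigma_n(\cdot)$ are singular values. Cubes are closed with sides parallel to the axes, and $\Ncal(X,r)$ is the least number of cubes of side $r$ that cover $X$. We write $\Lcal:=\{x:f(x)\le f_0\}$. The next two assumptions are in force throughout.

\begin{assumption}\label{ass.smooth}
There are an integer $q\ge2$ and constants $R>0$ and $M\ge1$ such that $\Lcal\subseteq\{x:\|x\|\le R\}$, the function $f$ is $q$ times continuously differentiable, and its derivatives of orders $0,\dots,q$ are Lipschitz continuous with constant $M$ on $\Bcal:=\{x:\|x\|\le R+1\}$.
\end{assumption}

\begin{assumption}\label{ass.rank}
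There are $d\in\{1,\dots,n\}$ and $\kappa\in(0,1]$ such that $H(x)$ has at least $n-d$ singular values no smaller than $\kappa$ whenever $x\in\Lcal$ and $\|g(x)\|\le\kappa$.
\end{assumption}

Assumption~\ref{ass.rank} is vacuous for $d=n$. By compactness, it holds for some $\kappa$ if and only if $H$ has nullity at most $d$ at every stationary point in $\Lcal$.

The symbol $\tau$ is an arbitrary positive number. The symbols $c$ and $C$ are positive constants that may change from line to line. They depend only on $n,q,R,M,\kappa,\tau$, the parameters of the algorithm (including $\delta_0$), and the number $A$ in statements that contain one.

Assumption~\ref{ass.smooth} gives $f_0-\inf f\le2MR$. Also, if $\bar x,x\in\Bcal$ lie in a cube of side $r$ and $P$ is the Taylor polynomial of $f$ of degree $q$ at $\bar x$, then
\begin{equation}\label{taylor}
|f(x)-P(x)|\le Cr^{q+1},\quad \|g(x)-\nabla P(x)\|\le Cr^q,\quad \|H(x)-\nabla^2P(x)\|\le Cr^{q-1}.
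\end{equation}

\section{A Trust Region Algorithm with a Traditional Update}

The method is stated in Section~\ref{sec.alg}. Section~\ref{sec.radius} bounds its radius from below, and Section~\ref{sec.geometry} develops geometric estimates that do not involve the algorithm. The upper bound, the lower bound, and the comparison with other strategies follow in that order.

\subsection{The Algorithm}\label{sec.alg}

For $t>0$, define the model and its best reduction within radius $t$ by
\begin{equation}\label{subproblem}
m_k(s):=f_k+g_k^Ts+\thalf s^TH_ks
\quad\text{and}\quad
\phi_k(t):=f_k-\min_{\|s\|\le t}m_k(s).
\end{equation}
The function $\phi_k$ is nondecreasing. Algorithm~\ref{alg} is the basic method of \cite{CGT00} with exact Hessians and exact steps. It includes the update called traditional in \cite{CLR}, which sets $\delta_{k+1}=\max\{\gamma_e\|s_k\|,\delta_k\}$ with $\gamma_e\ge1$ after an accepted step and $\delta_{k+1}=\gamma_c\delta_k$ with $\gamma_c\in(0,1)$ otherwise.

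\begin{algorithm}[ht]
\caption{Trust region algorithm with a traditional radius update}\label{alg}
\begin{algorithmic}[1]
\State Given $x_0$, fix $\delta_0>0$, $0<\eta_1\le\eta_2<1$, and $0<\gamma_1\le\gamma_2<1\le\gamma_3$.
\For{$k=0,1,2,\dots$}
\State If $g_k=0$ and $\lambda_k\ge0$, then stop.
\State Compute a global minimizer $s_k$ of $m_k$ over $\|s\|\le\delta_k$.
\State Set $\rho_k\gets(f_k-f(x_k+s_k))/\phi_k(\delta_k)$.
\State Set $x_{k+1}\gets x_k+s_k$ if $\rho_k\ge\eta_1$ (\emph{successful}), and $x_{k+1}\gets x_k$ otherwise.
\State Choose any
$\delta_{k+1}\in
\begin{cases}
[\delta_k,\gamma_3\delta_k] & \text{if } \rho_k\ge\eta_2,\\
[\gamma_1\delta_k,\delta_k] & \text{if } \eta_1\le\rho_k<\eta_2,\\
[\gamma_1\delta_k,\gamma_2\delta_k] & \text{if } \rho_k<\eta_1.
\end{cases}$
\EndFor
\end{algorithmic}
\end{algorithm}

For tolerances in $(0,1]$, we measure complexity by
\[
K(\eps_g,\eps_H):=\inf\{k:\|g_k\|\le\eps_g\ \text{and}\ \lambda_k\ge-\eps_H\}
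\quad\text{and}\quad
K_\eps:=K(\eps,\sqrt\eps).
\]

\subsection{Key Results on the Radius}\label{sec.radius}

We first collect standard properties of the subproblem. By \cite[Corollary~7.2.2]{CGT00}, a minimizer $s$ in \eqref{subproblem} has a multiplier $\xi\ge0$ with
\begin{equation}\label{kkt}
g_k+(H_k+\xi I)s=0,\qquad H_k+\xi I\succeq0,\qquad \xi(t-\|s\|)=0.
\end{equation}
Substitution into the model gives
\begin{equation}\label{phi}
\phi_k(t)=\thalf s^T(H_k+\xi I)s+\thalf\xi t^2,
\quad\text{so that}\quad
-\lambda_k\le\xi\le2\phi_k(t)/t^2.
\end{equation}
For $t\le1$, Taylor's theorem then yields
\begin{equation}\label{next}
\begin{gathered}
|f(x_k+s)-m_k(s)|\le\tfrac16Mt^3,\qquad \|g(x_k+s)\|\le\xi t+\thalf Mt^2,\\
H(x_k+s)\succeq-(\xi+Mt)I.
\end{gathered}
\end{equation}
The first of these inequalities shows that
\begin{equation}\label{fail}
\delta_k\le1\ \text{ and }\ \rho_k<\eta_2\quad\Longrightarrow\quad\phi_k(\delta_k)\le C\delta_k^3.
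\end{equation}

Our first lemma reduces the analysis to counting successful iterations. It also shows that $K(\eps_g,\eps_H)$ obeys a bound of the order obtained in \cite{CLR} for a different update.

\begin{lemma}\label{lem.basic}
Let $K=K(\eps_g,\eps_H)$ and $t_*=\min\{\eps_g^{2/3},\eps_H\}$, and let $S$ be the number of successful iterations $k<K$. There is a constant $c_1\in(0,1]$ such that $\delta_k\ge c_1t_*$ and $\phi_k(c_1t_*)\ge ct_*^3$ for all $k<K$. Moreover,
\begin{equation}\label{K.S}
K\le C\big(S+1+\log(1/t_*)\big)\le C\max\{\eps_g^{-2},\eps_H^{-3}\}.
\end{equation}
\end{lemma}
\begin{proof}
A step along $-g_k$ shows that $\phi_k(t)\ge\thalf\|g_k\|\min\{\|g_k\|/M,t\}$. With \eqref{phi}, this gives, for $k<K$ and $t\le t_*$,
\[
\phi_k(t)\ge\thalf\min\{\eps_g^2/M,\ \eps_gt,\ \eps_Ht^2\}\ge t_*t^2/(2M).
\]
By \eqref{fail}, the radius can therefore decrease at an iteration $k<K$ only if $\delta_k\ge ct_*$. Since $\delta_{k+1}\ge\gamma_1\delta_k$, both claims about $c_1$ follow. Each successful $k<K$ reduces $f$ by at least $ct_*^3$, so $S\le Ct_*^{-3}$. Finally, if $U$ unsuccessful iterations precede an iteration $k<K$, then $c_1t_*\le\delta_k\le\delta_0\gamma_3^S\gamma_2^U$. This bounds $U$ and proves \eqref{K.S}.
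\end{proof}

Accepted steps satisfy a stronger bound. The reason is the one behind the fixed radius analysis in \cite[Section~2.5]{CLR}: a short exact step with a small multiplier ends at an approximately stationary point.

\begin{lemma}\label{lem.radius}
There is a constant $c_2\in(0,1]$ such that $\delta_k\ge c_2\sqrt\eps$ for every successful $k\le K_\eps-2$.
\end{lemma}
\begin{proof}
Take $c_2\le\min\{\delta_0,\gamma_1\}$, and suppose that $j\le K_\eps-2$ is the first successful iteration with $\delta_j<c_2\sqrt\eps$. Then $j\ge1$ and $\delta_{j-1}\le\delta_j/\gamma_1\le1$.
\begin{enumerate}
\item[\underline{Case 1:}] Iteration $j-1$ is unsuccessful. Then $x_j=x_{j-1}$, and \eqref{fail} gives $\phi_j(\delta_j)\le\phi_{j-1}(\delta_{j-1})\le C\delta_j^3$. Put $i=j$.
\item[\underline{Case 2:}] Iteration $j-1$ is successful. Then $\delta_{j-1}>\delta_j$ by the choice of $j$, so $\rho_{j-1}<\eta_2$ and \eqref{fail} applies. Put $i=j-1$.
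\end{enumerate}
In both cases, $i$ is successful, $\delta_i\le c_2\sqrt\eps/\gamma_1$, and $\phi_i(\delta_i)\le C\delta_i^3$, with $C$ independent of $c_2$. By \eqref{phi} and \eqref{next}, $\|g_{i+1}\|\le C\delta_i^2$ and $\lambda_{i+1}\ge-C\delta_i$. For small enough $c_2$, this gives $K_\eps\le j+1$, a contradiction.
\end{proof}

\subsection{Key Results on Nearly Stationary Points}\label{sec.geometry}

A \emph{semialgebraic family} is the collection of fibers of one semialgebraic set over a space of parameters. Families of maps are defined through their graphs. We use three standard facts; see \cite[Chapters~3, 6, and 7]{vdD} for the first two and \cite[Chapter~5]{YC} for the third.
\begin{enumerate}
\item[(F1)] In a semialgebraic family of subsets of $\R$, every member is a union of a uniformly bounded number of intervals, where points count as intervals.
\item[(F2)] A semialgebraic family of maps $\pi:Z\to\R^i$ has a semialgebraic family of right inverses $\pi(Z)\to Z$. Each is continuously differentiable on an open subset of $\R^i$ whose complement in $\pi(Z)$ has measure zero.
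\item[(F3)] In a semialgebraic family of subsets of $[-1,1]^N$ of dimension at most $i$, the $i$-dimensional Hausdorff measures are uniformly bounded.
\end{enumerate}
Below, $P$ is a polynomial of degree at most $q$ on $\R^n$. We treat its coefficients, the cube, and all thresholds as parameters. The constants in Lemmas~\ref{lem.polyvalues} and~\ref{lem.polycover} therefore depend only on $n$ and $q$.

We begin with the values taken where the Newton system has a short approximate solution. The case $t=0$ is Yomdin's estimate for near-critical values of polynomials \cite{Yom}.

\begin{lemma}\label{lem.polyvalues}
Let $Q$ be a cube of side $r$, let $G,E>0$ and $t\ge0$, and put
\[
Z:=\Big\{x\in Q:\ \|\nabla P(x)\|\le G\ \text{ and }\ \min_{\|s\|\le t}\|\nabla P(x)+\nabla^2P(x)s\|\le E\Big\}.
\]
Then $P(Z)$ is a union of at most $C$ intervals of total length at most $C(rE+tG)$.
\end{lemma}
\begin{proof}
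The number of intervals is bounded by (F1). By (F2), choose $x(v)\in Z$ with $P(x(v))=v$ for $v\in P(Z)$. For almost every such $v$, with $s$ as in the definition of $Z$, differentiation gives
\[
1=\nabla P^Tx'=(\nabla P+\nabla^2P\,s)^Tx'-s^T\nabla^2P\,x'\le E\|x'\|+t\|(\nabla P\circ x)'\|.
\]
Let $x_Q$ be the center of $Q$. The map $v\mapsto\big((x(v)-x_Q)/r,\ \nabla P(x(v))/G\big)$ is injective with values in $[-1,1]^{2n}$, so its image has length at most $C$ by (F3). Hence $\int\|x'\|\le Cr$ and $\int\|(\nabla P\circ x)'\|\le CG$. Integrating the displayed inequality over $P(Z)$ completes the proof.
\end{proof}

For $f$ itself, this limits the number of well separated values.

\begin{lemma}\label{lem.values}
Let $A\ge1$, $0<t\le r\le1$, and $D=tr^q$. Let $\{v_k\}_{k\in\Ical}$ be numbers that differ pairwise by at least $D/A$. Suppose that there are points $X=\{\xhat_k\}_{k\in\Ical}\subset\Bcal$ with
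\[
|f(\xhat_k)-v_k|\le AD,\qquad\|g(\xhat_k)\|\le G,\qquad\min_{\|s\|\le t}\|g(\xhat_k)+H(\xhat_k)s\|\le Ar^q.
\]
Then $|\Ical|\le C\,\Ncal(X,r)\,(r/t+tG/D)$.
\end{lemma}
\begin{proof}
Let $Q$ be a cube of side $r$, and let $P$ be the Taylor polynomial at a point of $X\cap Q$. By \eqref{taylor} and $t\le r$, the set $X\cap Q$ lies in the set $Z$ of Lemma~\ref{lem.polyvalues} with $E=Cr^q$ and with $G+Cr^q$ in place of $G$. Also, $|P(\xhat_k)-v_k|\le Cr^{q+1}$ for $\xhat_k\in Q$. The corresponding $v_k$ thus lie in at most $C$ intervals of total length $C(r^{q+1}+tG)$. Their number is at most $C(1+r/t+tG/D)$, and $1\le r/t$.
\end{proof}

It remains to bound $\Ncal(X,r)$. For a polynomial, each large singular value of the Hessian removes one dimension from the set where the gradient is small.

\begin{lemma}\label{lem.polycover}
Let $Q$ be a cube of side $w$, let $0<r\le w$, $\Lambda>0$, and $1\le j\le n$, and put
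\[
Z:=\{x\in Q:\ \|\nabla P(x)\|\le\Lambda r\ \text{ and }\ \sigma_j(\nabla^2P(x))\ge\Lambda\}.
\]
Then $\Ncal(Z,r)\le C(w/r)^{n-j}$.
\end{lemma}
\begin{proof}
Let $\pi$ be the projection onto some $i$ of the coordinates. We claim that
\begin{equation}\label{proj}
\vol_i(\pi Z)\le Cw^{n-j}r^{i+j-n},
\end{equation}
where $\vol_0\le1$. If $i\le n-j$, this follows from $\vol_i(\pi Z)\le w^i$ and $r\le w$. Otherwise, take a right inverse $x(\cdot)$ of $\pi$ on $Z$ from (F2), and define
\[
\Phi(u):=\big((u-\pi x_Q)/w,\ \nabla P(x(u))/(\Lambda r)\big)\in[-1,1]^{i+n}.
\]
Where $x(\cdot)$ is differentiable, $\pi x'=I$, so $\|x'v\|\ge\|v\|$ for all $v$. The range of $x'$ has dimension $i$. It therefore meets the span of $j$ dominant eigenvectors of $\nabla^2P$ in dimension at least $i+j-n$. It follows that $i+j-n$ singular values of $\Phi'$ are at least $1/r$, while all are at least $1/w$. Since $\Phi$ is injective, the area formula and (F3) give \eqref{proj}.

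Now let $Y$ range over a semialgebraic family. By (F1) and Fubini's theorem, thickening $Y$ by $r$ along one axis increases its volume by at most $Cr$ times the volume of its projection along that axis. Applying this to each axis in turn and using \eqref{proj}, we obtain
\[
\vol_n(Z+[-r,r]^n)\le C\sum_\pi r^{n-i}\vol_i(\pi Z)\le Cw^{n-j}r^j,
\]
where the sum is over all coordinate projections. Every cube of a grid of mesh $r$ that meets $Z$ lies in $Z+[-r,r]^n$, and the result follows.
\end{proof}

For $f$, a singular value of size $\Lambda$ removes a dimension only at scales below $\Lambda^{1/(q-1)}$.

\begin{lemma}\label{lem.cover}
Let $A\ge1$, $r\in(0,1]$, $1\le j\le n$, and $\Lambda_1\ge\dots\ge\Lambda_j>0$. Suppose that every $x\in X\subset\Bcal$ satisfies $\|g(x)\|\le A\Lambda_jr$ and $\sigma_i(H(x))\ge\Lambda_i$ for $i\le j$. Then
\[
\Ncal(X,r)\le Cr^{-(n-j)-\tau}\prod_{i=1}^j\Lambda_i^{-1/(q-1)}.
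\]
For $j=0$, this holds for every $X\subset\Bcal$.
\end{lemma}
\begin{proof}
We may assume that $j\ge1$ and $X\ne\emptyset$. Then $R_i:=(\Lambda_i/M)^{1/(q-1)}\le1$. Let $b\ge2$ be an integer to be fixed below, and define $J$ by $b^{-J-1}<r\le b^{-J}$.

Consider a cube $Q$ of side $w=b^{-l}$ that meets $X$, where $0\le l<J$. Let $i$ be the number of $R_1,\dots,R_j$ that are at least $bw$. We claim that
\begin{equation}\label{onescale}
\Ncal(X\cap Q,w/b)\le Cb^{n-i}
\end{equation}
for all large $b$, with $C$ independent of $b$. This is clear for $i=0$. For $i\ge1$, we have $w^{q-1}\le\Lambda_i/b$ and $r\le w/b$. Let $P$ be the Taylor polynomial at a point of $X\cap Q$. By \eqref{taylor}, the points of $X\cap Q$ satisfy
\[
\|\nabla P\|\le C\Lambda_iw/b\quad\text{and}\quad\sigma_i(\nabla^2P)\ge(1-C/b)\Lambda_i\ge\Lambda_i/2.
\]
Lemma~\ref{lem.polycover} covers them with $Cb^{n-i}$ cubes of side $Cw/b\le w$, and subdividing these gives \eqref{onescale}.

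Fix $b$ so large that the constant in \eqref{onescale} is at most $b^\tau$. Start from $\Ncal(X,1)\le C$ and apply \eqref{onescale} for $l=0,\dots,J-1$. For each $i$, the inequality $R_i\ge b^{1-l}$ holds for at least $J-2-\log_b(1/R_i)$ of these values of $l$. Hence
\[
\Ncal(X,r)\le b^n\Ncal(X,b^{-J})\le Cb^{J(n+\tau)}\prod_{i=1}^j\frac{b^{2-J}}{R_i}\le Cr^{-(n-j)-\tau}\prod_{i=1}^jR_i^{-1}.\qedhere
\]
\end{proof}

\subsection{An Upper Complexity Bound}\label{sec.upper}

We fix a reference radius $t\in(0,1]$ and separate the iterations according to whether the model reduction is large or small relative to $t^3$. The next two lemmas apply to any sequence $\{x_k\}$ along which $f$ is nonincreasing. Since $\tau$ is arbitrary, we may absorb powers of $\log(1/t)$ into $t^{-\tau}$.

A large reduction places an approximately stationary point at a nearby value of $f$.

\begin{lemma}\label{lem.large}
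For $A\ge1$, the number of $k$ with $f_k-f_{k+1}\ge\max\{\phi_k(t),t^3\}/A$ is at most
\[
Ct^{-1-2(d-1)/q-\tau}.
\]
\end{lemma}
\begin{proof}
The number is at most $Ct^{-3}$, so we may assume that $t$ is small. For $D\in\{t^3,2t^3,4t^3,\dots\}$, let $\Ical$ contain the counted indices with $D/2<\max\{\phi_k(t),t^3\}\le D$. There are $\Ocal(\log(1/t))$ nonempty classes, and within a class the values $f_k$ differ pairwise by at least $D/(2A)$. If $D\ge ct$, then $|\Ical|\le C/t$. Thus we may suppose that $r:=(D/t)^{1/q}$ is small. Note that $r\ge t^{2/q}\ge t$.

For $k\in\Ical$, put $\xhat_k:=x_k+s$, where $s$ solves \eqref{subproblem}. By \eqref{phi} and \eqref{next},
\[
|f(\xhat_k)-f_k|\le CD\quad\text{and}\quad\|g(\xhat_k)\|\le CD/t=Cr^q.
\]
In particular, $\|g_k\|\le Cr^q+Mt\le\kappa$. By Assumption~\ref{ass.rank}, $H(\xhat_k)$ has $n-d$ singular values no smaller than $\kappa-Mt\ge\kappa/2$. Lemma~\ref{lem.cover} gives $\Ncal(\{\xhat_k\},r)\le Cr^{-d-\tau}$. Lemma~\ref{lem.values}, with $v_k=f_k$ and $G=Cr^q$, then gives $|\Ical|\le Cr^{-(d-1)-\tau}/t$. It remains to use $r\ge t^{2/q}$ and to sum over the classes.
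\end{proof}

When the reduction $D$ is much smaller than $t^3$, the Taylor errors of the full step are too large for this argument. We instead take only the part of the step that lies in the directions of greatest curvature.

\begin{lemma}\label{lem.small}
Suppose that $q\ge3$, and that $d<n$ or $n\ge4$. There is a constant $c_3\in(0,\thalf]$ such that the number of $k$ with
\[
\|g_k\|\ge t^2,\qquad\phi_k(t)\le c_3t^3,\qquad f_k-f_{k+1}\ge\eta_1\phi_k(t)
\]
is at most $Ct^{-1-3(\dbar-1)/q-\tau}$.
\end{lemma}
\begin{proof}
Put $C_1:=2+2M/\sqrt\kappa$, $c_3:=\sqrt{\kappa/(16C_1)}$, and $j:=n-\dbar\in\{1,\dots,n-1\}$. For a counted index $k$, let $(s,\xi)$ satisfy \eqref{kkt}, and let $a_1\ge\dots\ge a_n\ge0$ be the eigenvalues of $\Hhat:=H_k+\xi I$. By \eqref{phi}, we have $\xi\le t$, $a_1\le M+1$, and
\begin{equation}\label{top}
t^4\le\|g_k\|^2=\|\Hhat s\|^2\le a_1s^T\Hhat s\le2a_1\phi_k(t).
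\end{equation}
Thus $\phi_k(t)\ge ct^4$. The count is at most $Ct^{-4}$, so we may assume that $t$ is small, and in particular that $t\le c_3$.

\emph{Step 1: Classes.} For $D\in\{t^4,2t^4,\dots\}$, put $\nu:=D/t^2$ and $r:=(D/t)^{1/q}$. For $\Lambda\in\{\nu,2\nu,\dots\}$, let $\Ical$ contain the counted indices with
\[
D/2<\max\{\phi_k(t),t^4\}\le D\quad\text{and}\quad\Lambda/2<\max\{a_{j+1},\nu\}\le\Lambda.
\]
There are $\Ocal(\log^2(1/t))$ nonempty classes. Fix one. Its values $f_k$ differ pairwise by at least $cD$, and
\[
t^4\le D\le2c_3t^3,\quad t\le t^{3/q}\le r\le1,\quad r^q=t\nu=\sqrt{D\nu},\quad\xi\le2\nu,\quad\Lambda\le C.
\]

\emph{Step 2: The leading eigenvalues.} We claim that $a_j\ge\mu$, where
\[
\mu:=\kappa\ \text{ if }d<n,\qquad\text{and}\qquad\mu:=t^4/(2D)\ \text{ if }d=n.
\]
If $d=n$, then $j=1$ and the claim follows from \eqref{top}. If $d<n$, then $\|g_k\|\le\kappa$ by \eqref{top}, so $H_k$ has $j$ singular values no smaller than $\kappa$. These are positive eigenvalues because $\lambda_k\ge-t>-\kappa$, and the claim follows again. In both cases,
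\begin{equation}\label{mu}
\mu\ge\frac{\kappa t^4}{2D}\ge\frac{\kappa\nu}{8c_3^2}=2C_1\nu.
\end{equation}

\emph{Step 3: A partial step.} Write $s=u+v$, where $u$ is the orthogonal projection of $s$ onto the span of the first $j$ eigenvectors of $\Hhat$. Put $\xhat_k:=x_k+u$. By \eqref{phi}, $u^T\Hhat u+v^T\Hhat v\le2D$. With \eqref{mu}, this gives
\begin{equation}\label{partial}
\|u\|\le\min\{t,\,2\nu/\sqrt\kappa\},\qquad\|H(\xhat_k)-\Hhat\|\le C_1\nu,\qquad\|\Hhat v\|^2\le2D\Lambda.
\end{equation}
Since $g_k+H_ku=-\Hhat v-\xi u$, Taylor's theorem gives $\|g(\xhat_k)+\Hhat v\|\le Ct\nu$. Hence
\begin{equation}\label{residual}
\|g(\xhat_k)+H(\xhat_k)v\|\le Cr^q\quad\text{and}\quad\|g(\xhat_k)\|\le G:=C\sqrt{D\Lambda}.
\end{equation}
Also, $m_k(u)-f_k=-\thalf u^T\Hhat u-\thalf\xi\|u\|^2$ and $\|u\|^3\le Ct^2\nu$, so $|f(\xhat_k)-f_k|\le CD$. As $\|v\|\le t$, Lemma~\ref{lem.values} applies to $X:=\{\xhat_k\}_{k\in\Ical}$ and yields
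\begin{equation}\label{twoterms}
|\Ical|\le C\,\Ncal(X,r)\Big(\frac rt+t\sqrt{\Lambda/D}\Big).
\end{equation}

\emph{Step 4: Covering.} We show that
\begin{equation}\label{classbound}
|\Ical|\le CT/t,\qquad\text{where}\quad T:=r^{-(\dbar-1)-\tau}\mu^{-j/(q-1)}.
\end{equation}
By \eqref{mu} and \eqref{partial}, $\sigma_j(H)\ge\mu/2$ on $X$. Since $\Lambda\ge D/t^2$, we also have $G\le C\Lambda t\le C\Lambda r$.
\begin{enumerate}
\item[\underline{Case 1:}] $\Lambda\le4C_1\nu$. Then $G\le C\mu r$, and Lemma~\ref{lem.cover} gives $\Ncal(X,r)\le CT/r$. Moreover, $t\sqrt{\Lambda/D}\le C\le Cr/t$. Thus \eqref{twoterms} implies \eqref{classbound}.
\item[\underline{Case 2:}] $\Lambda>4C_1\nu$. Then $a_{j+1}>\Lambda/2$, so $\sigma_{j+1}(H)\ge\Lambda/4$ on $X$ by \eqref{partial}. Apply Lemma~\ref{lem.cover} with $j$ thresholds equal to $\max\{\mu/2,\Lambda/4\}$, and again with the further threshold $\Lambda/4$. This gives
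\[
\Ncal(X,r)\le CT/r\quad\text{and}\quad\Ncal(X,r)\le CT\Lambda^{-1/(q-1)}.
\]
Use the first bound for the first term of \eqref{twoterms} and the second bound for the second term. Since $D\ge t^4$, we obtain
\[
|\Ical|\le\frac{CT}{t}\Big(1+\Lambda^{\frac12-\frac1{q-1}}\Big).
\]
This implies \eqref{classbound} because $q\ge3$ and $\Lambda\le C$.
\end{enumerate}

\emph{Step 5: Conclusion.} If $d<n$, then $\mu$ is constant and $r\ge t^{3/q}$, so $T\le Ct^{-3(\dbar-1)/q-\tau}$. If $d=n$, then $j=1$ and $r^q=t^3/(2\mu)$, so
\[
T\le Ct^{-3(n-2)/q-\tau}\,\mu^{\frac{n-2}{q}-\frac1{q-1}}.
\]
Here $\mu\le1$, and its exponent is nonnegative because $n\ge4$. The same bound on $T$ follows. Summing \eqref{classbound} over the classes completes the proof.
\end{proof}

Combining the two counts with the bounds on the radius gives the first main result.

\begin{theorem}\label{thm.upper}
Let Assumptions~\ref{ass.smooth} and~\ref{ass.rank} hold, and suppose that $d<n$ or $n\ge4$. For every $\tau>0$, Algorithm~\ref{alg} satisfies
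\[
K_\eps\le C\eps^{-\alpha-\tau}\quad\text{for all }\eps\in(0,1],
\]
where $\alpha$ is given by \eqref{alpha}.
\end{theorem}
\begin{proof}
By \eqref{K.S}, $K_\eps\le C\eps^{-2}$. We may therefore assume that $\alpha<2$, and it suffices to count successful iterations.

If $q=2$, then $\alpha<2$ means that $\dbar\le2$, which under our hypothesis forces $d=\dbar$. Put $t:=c_1\eps^{2/3}$. By Lemma~\ref{lem.basic}, every successful $k<K_\eps$ is counted in Lemma~\ref{lem.large} for a suitable constant $A$. Their number is at most $Ct^{-d-\tau}$, as required.

If $q\ge3$, put $t:=c_2\sqrt\eps$. By Lemma~\ref{lem.radius}, every successful $k\le K_\eps-2$ satisfies $f_k-f_{k+1}\ge\eta_1\phi_k(t)$. If $\phi_k(t)>c_3t^3$, then $k$ is counted in Lemma~\ref{lem.large} with $A=1/(\eta_1c_3)$. Otherwise, \eqref{phi} gives $\lambda_k\ge-t\ge-\sqrt\eps$. Then $\|g_k\|>\eps\ge t^2$, and $k$ is counted in Lemma~\ref{lem.small}. Finally, $2(d-1)\le3(\dbar-1)$ holds both when $d<n$ and when $d=n\ge4$. The total is thus at most $Ct^{-1-3(\dbar-1)/q-\tau}$.
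\end{proof}

\subsection{A Matching Lower Complexity Bound}\label{sec.lower}

We now construct functions on which every iteration is a successful Newton step and progress is still slow. Let $Q:=[-1,1]^d$, and write its points as $p=(u,z)\in\R^{d-1}\times\R$. We call $z$ the \emph{height}.

A \emph{route} is a finite list of pairwise disjoint oriented segments in the interior of $Q$, all parallel to the $z$-axis. The first starts at height $0$, and each later one starts at the height where its predecessor ends. A route may thus jump in $u$, but not in $z$. Its \emph{length} is the sum of the lengths of its segments. A \emph{potential} for a route is a $C^\infty$ function $h$, supported in the interior of $Q$, such that
\[
h(u,z)=-\ell'-e(z-z')\quad\text{near each segment}.
\]
Here $\ell'$ is the length of the route before the segment, $z'$ is its starting height, and $e=\pm1$ is its orientation.

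The next lemma provides long routes whose potentials have controlled derivatives.

\begin{lemma}\label{lem.route}
Suppose that $d\ge2$, $0<\theta<d-1$, and $\theta\le q$, or that $d=1$ and $\theta=0$. There are an integer $b\ge2$ and constants $c,C$, depending only on $d,q,\theta$, with the following property. For each $r=b^{-J}$ with $J\ge1$, there is a route of length at least $cr^{-\theta}$ whose endpoints have heights in $r\Z$, and which has a potential with $\|h\|_{C^{q+1}}\le Cr^{-q}$.
\end{lemma}
\begin{proof}
For $d=1$, take $b=2$, the single segment from $0$ to $1/2$, and a cutoff of $-z$.

For $d\ge2$, put $L:=\lceil b^{1+\theta}\rceil$, so that $b^\theta\le L/b\le b^q$ and $L=o(b^d)$ as $b\to\infty$. Fix $b$ so large that the interior of $Q\cap\{u_1<0\}$ contains $L$ pairwise disjoint cubes $Q_i=o_i+Q/b$ with centers $o_i\in b^{-1}\Z^d$. Let $\zeta_i$ be the height of $o_i$, arrange that $\zeta_1\ne0$, and put $\zeta_0=\zeta_{L+1}=0$.

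In the interior of $Q\cap\{u_1>0\}$, fix pairwise disjoint vertical segments $S_0,\dots,S_L$, where $S_i$ runs from height $\zeta_i$ to height $\zeta_{i+1}$ with orientation $e_i$. Segments of length zero are omitted. Fix smooth cutoffs $\psi_i$ and $\chi_i$ that equal one near $Q_i$ and $S_i$, respectively, with pairwise disjoint supports in the interior of $Q$.

Start from the empty route $\Gamma_0$ and $h_0=0$. Let $\Gamma_{J+1}$ be the list
\[
S_0,\quad o_1+\Gamma_J/b,\quad S_1,\quad\dots,\quad o_L+\Gamma_J/b,\quad S_L.
\]
By induction, $\Gamma_J$ is a route that ends at height $0$, and its endpoints have heights in $b^{-J}\Z$. The lengths satisfy $\ell_{J+1}=(L/b)\ell_J+\ell_1$ with $\ell_1>0$, so $cb^{\theta J}\le\ell_J\le Cb^{qJ}$ for $J\ge1$.

Let $A_i$ and $B_i$ be the lengths of $\Gamma_{J+1}$ before $o_i+\Gamma_J/b$ and before $S_i$, respectively. Then
\[
h_{J+1}(p):=\sum_{i=1}^L\Big(\frac1b\,h_J\big(b(p-o_i)\big)-A_i\psi_i(p)\Big)-\sum_{i=0}^L\big(B_i+e_i(z-\zeta_i)\big)\chi_i(p)
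\]
is a potential for $\Gamma_{J+1}$. On $Q_i$, it is a rescaled copy of $h_J$ plus a constant. Outside these cubes, it is a combination of fixed functions with coefficients at most $1+\ell_{J+1}$. Hence $M_J:=\sup\|\nabla^{q+1}h_J\|$ satisfies
\[
M_{J+1}\le\max\{b^qM_J,\ Cb^{q(J+1)}\},
\]
and induction gives $M_J\le Cb^{qJ}$. Since $h_J$ is supported in $Q$, the lower derivatives obey a bound of the same order.
\end{proof}

We obtain the lower bound by making Newton's method follow such a route in short steps.

\begin{theorem}\label{thm.lower}
Fix $n\ge2$, $q\ge2$, $d\in\{1,\dots,n\}$, $\tau>0$, and the parameters of Algorithm~\ref{alg}. There are constants $R$, $M$, and $c$ such that, for every sufficiently small $\eps$, some $f$ and $x_0$ satisfy Assumptions~\ref{ass.smooth} and~\ref{ass.rank} with $\kappa=1$, and every run of the algorithm has
\[
\|g_k\|>\eps\quad\text{for all }k<c\,\eps^{-\alpha+\tau}.
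\]
If $\dbar\ge q+2$, this holds for all $k<c\,\eps^{-2}$.
\end{theorem}
\begin{proof}
We may replace $d$ by $\dbar$. We may also assume that $n=d+1$, since further variables can be started at zero, with half of their squared norm added to $f$. The variables are then $(p,y)\in\R^d\times\R$. Both examples below have $\partial^2f/\partial y^2=1$, so Assumption~\ref{ass.rank} follows from eigenvalue interlacing. Fix a compactly supported smooth cutoff $\Psi$ that equals one near $Q$. We first exhibit a slow sequence of Newton steps, and then check that the algorithm takes them.

\underline{Case 1:} $q\ge3$. Take $\theta$, a route, and its potential $h$ from Lemma~\ref{lem.route}. Put $t:=r/\lceil r^{1-q/3}\rceil$, so that $r/t$ is an integer and $\thalf r^{q/3}\le t\le r^{q/3}$. Write the length of the route as $Nt$. Then
\begin{equation}\label{N}
N\ge cr^{-\theta}/t\ge ct^{-1-3\theta/q}.
\end{equation}
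For $0\le k<N$, let $p_k=(u_k,z_k)$ be the point at distance $kt$ along the route. At a junction, take the start of the later segment. These points are distinct. With $e_k$ the orientation at $p_k$, we have $z_{k+1}=z_k+e_kt$, and $h=-kt-e_k(z-z_k)$ near $p_k$.

Put $u_N:=u_{N-1}$, and choose a smooth $W$, supported in $Q$, with
\[
W(p)=\thalf\|u-u_{k+1}\|^2-\thalf\|u_k-u_{k+1}\|^2\quad\text{near each }p_k.
\]
Let $\omega>0$ be so small that $\omega\|W\|_{C^{q+1}}\le1$ and $\omega\|u_k-u_{k+1}\|^2\le t^4/4$ for all $k$. Define
\[
f(p,y):=\thalf\big(y-\thalf z^2\big)^2+\thalf t^3\big(h(p)-\Psi(p)\big)+\omega W(p)
\quad\text{and}\quad
x_k:=\big(p_k,\ \thalf z_k^2-\thalf t^2\big).
\]
For a step $s=(s_u,s_z,s_y)$, the model at $x_k$ is
\begin{align*}
m_k(s)-f_k={}&\thalf\big(s_y-z_ks_z-\thalf t^2\big)^2-\tfrac18t^4+\tfrac14t^2s_z^2-\thalf t^3e_ks_z\\
&+\thalf\omega\big(\|u_k+s_u-u_{k+1}\|^2-\|u_k-u_{k+1}\|^2\big).
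\end{align*}
It is strictly convex, and its minimizer is
\[
s_u=u_{k+1}-u_k,\qquad s_z=e_kt,\qquad s_y=z_ks_z+\thalf t^2.
\]
For $k\le N-2$, this Newton step leads exactly to $x_{k+1}$. Its predicted reduction is $\frac38t^4+\thalf\omega\|s_u\|^2\le\thalf t^4$, and its actual reduction is $\thalf t^4$. Furthermore,
\[
\|g_k\|\ge|\partial_yf(x_k)|=\thalf t^2\quad\text{for all }k<N.
\]
Choose the largest $J$ with $\thalf t^2>\eps$. Then $t\le C\sqrt\eps$, and \eqref{N} gives $N\ge c\eps^{-1/2-3\theta/(2q)}$. We may take $\theta$ arbitrarily close to $\min\{d-1,q\}$, and equal to $q$ if $d\ge q+2$.

\underline{Case 2:} $q=2$. Here jumps alone suffice. Let $0<\theta<d$ with $\theta\le3$. For a large integer $b$, fix $L:=\lceil b^\theta\rceil\le b^3$ disjoint cubes $o_i+Q/b$ in the interior of $Q$, with cutoffs $\psi_i$ as in Lemma~\ref{lem.route}. Define $h_0=0$ and
\[
h_{J+1}(p):=\sum_{i=1}^L\Big(h_J\big(b(p-o_i)\big)-(i-1)L^J\psi_i(p)\Big).
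\]
By induction, for each $l=0,\dots,L^J-1$ there is a point $\bar p_l$ in the interior of $Q$ near which $h_J\equiv-l$. The argument of Lemma~\ref{lem.route} gives $\|h_J\|_{C^3}\le Cb^{3J}$. Put $a:=b^{-3J/2}$ and $N:=2L^J\ge a^{-2\theta/3}$.

Fix $w_0,w_1\in\R^d$ such that the translates $\Psi(\cdot-w_i)$ have disjoint supports. For $k=2l+i<N$ with $i\in\{0,1\}$, put $p_k:=w_i+\bar p_l$ and $x_k:=(p_k,(-1)^ka/2)$. Choose $W$ as in Case~1, with $p$ in place of $u$ and with support in the two cubes $w_i+Q$. Define
\[
f(p,y):=\thalf y^2+\sum_{i=0}^1\Big(2a^2h_J(p-w_i)+\big(\thalf(-1)^iay-(1+i)a^2\big)\Psi(p-w_i)\Big)+\omega W(p),
\]
where $\omega>0$ satisfies $\omega\|W\|_{C^3}\le1$ and $\omega\|p_k-p_{k+1}\|^2\le a^2$ for all $k$. Near $x_k$, this function is the strictly convex quadratic
\[
\thalf y^2+\thalf(-1)^kay-(k+1)a^2+\omega W(p).
\]
For $k\le N-2$, its minimizer is $x_{k+1}$. The predicted reduction is at most $a^2$, and the actual reduction is $a^2$. Also, $|\partial_yf(x_k)|=a$ for all $k<N$. Choosing the largest $J$ with $a>\eps$ gives $N\ge c\eps^{-2\theta/3}$. We may take $\theta$ arbitrarily close to $\min\{d,3\}$, and equal to $3$ if $d\ge4$.

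In both cases, $f_0<0$, while $f\ge0$ when $p$ lies outside a fixed compact set. The bounds on $t^3h$, $a^2h_J$, and $\omega W$ are independent of $\eps$. Hence $\Lcal$ lies in a fixed ball, and Assumption~\ref{ass.smooth} holds with $R$ and $M$ independent of $\eps$.

Finally, rescale the variables that jump ($u$ in Case~1 and $p$ in Case~2) by a fixed factor, so that every jump has length at most $\delta_0/2$. This changes only $R$ and $M$, because Newton steps, both reductions, and $\partial_yf$ are preserved. The other components of the steps tend to zero with $\eps$, so every Newton step has length at most $\delta_0$. By induction, the algorithm takes these steps with $\rho_k\ge1$ and $\delta_k\ge\delta_0$.
\end{proof}

\subsection{Comparison with Other Radius Strategies}\label{sec.compare}

Consider first the strategy of Ye presented in \cite[Section~2.5]{CLR}. With a normalization suited to $K_\eps$, it solves every subproblem exactly with $\delta_k=\sqrt\eps/(2M)$ and accepts every step.

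\begin{theorem}\label{thm.fixed}
Under Assumptions~\ref{ass.smooth} and~\ref{ass.rank}, the fixed radius method satisfies $K_\eps\le C\eps^{-\beta-\tau}$ for all $\eps\in(0,1]$ and $\tau>0$, where $\beta:=\min\{\frac32,\frac12+\frac{d-1}q\}$.
\end{theorem}
\begin{proof}
Put $t:=\sqrt\eps/(2M)$, and let $\xi_k$ be the multiplier at iteration $k$. If $\xi_k\le Mt$, then \eqref{next} gives $\|g_{k+1}\|\le\eps$ and $\lambda_{k+1}\ge-\sqrt\eps$. Before this first happens, \eqref{phi} gives $\phi_k(t)\ge\thalf Mt^3$, and so $f_k-f_{k+1}\ge\frac23\phi_k(t)$ by \eqref{next}. These iterates stay in $\Lcal$. Their number is at most $Ct^{-3}$, and it is at most $Ct^{-1-2(d-1)/q-\tau}$ by Lemma~\ref{lem.large}.
\end{proof}

Comparison with \eqref{alpha} shows that $\beta<\alpha$ for every $q\ge2$ when $2\le d<n$ or $d=n\ge5$. By Theorem~\ref{thm.lower}, the traditional update is then slower than the fixed radius by a power of $\eps$ in the worst case. The cause is that the ratio test accepts steps that gain only about $\eps^2$ while leaving a gradient of size $\eps$.

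The comparison with the other two strategies of \cite{CLR} can go the opposite way. On a convex function, both keep $\delta_k\le\bar\gamma\|g_k\|$ for a fixed $\bar\gamma$. Apply either, with exact steps, to $f(z,y)=\eps z^2+\thalf\|y\|^2$ from $(z,y)=(1,0)$. Our assumptions hold with $d=1$ and with constants independent of $\eps$. The iterates keep $y=0$, each step has length at most $2\bar\gamma\eps$, and $\|g_k\|>\eps$ until $z\le1/2$. At least $1/(4\bar\gamma\eps)$ iterations are needed. Thus, under the hypotheses of Theorem~\ref{thm.upper}, the traditional update has the smaller worst-case exponent whenever $\alpha<1$. For $q\ge3$, this means $q>3(\dbar-1)$.

\section{Conclusion}

Theorems~\ref{thm.upper} and~\ref{thm.lower} identify \eqref{alpha} as the worst-case exponent of the traditional trust region method with exact steps on bounded level sets. They cover every order of smoothness $q\ge2$ and every nullity bound $d$, provided that $d<n$ or $n\ge4$. The exponent is the same for first- and second-order stationarity with tolerances $(\eps,\sqrt\eps)$. It is also the same for all admissible parameters, so tuning the thresholds or the expansion and contraction factors cannot improve it.

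The results have several limits. The constants depend on $n$, $q$, and $\tau$, and we have not estimated them. The functions in Theorem~\ref{thm.lower} depend on $\eps$, although their smoothness constants do not. We bound the time to the first approximately stationary iterate, whereas \cite{CLR} bounds the number of all nonstationary iterates. Finally, we have not determined the exponent when $n\le3$ and the Hessian is allowed to vanish at a stationary point, nor shown that the exponent in Theorem~\ref{thm.fixed} is attained.

\end{document}
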